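# A Short Proof of the Regret Bound for Switching Mirror Descent under Relative Lipschitz Continuity and Relative Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Savchuk, Stonyakin, Alkousa, Zabirova, Titov and Gasnikov analysed a switching Mirror Descent method for relatively Lipschitz-continuous and relatively strongly convex online problems with a functional constraint. By their main theorem, a run with $T$ productive steps and non-negative regret has regret $O(\ln T)$ and $T_J\le CT$ non-productive steps, where $2<C<3$. We give a short, self-contained proof. An averaging argument yields the linear inequality $\mathrm{Regret}_T\le\frac{\varepsilon}{2}(T-T_J)$, where $\varepsilon$ is the switching threshold. It contains both conclusions, with $C=1$ and less than half the original regret bound. We also give a short proof of the estimates for the regularized method.

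**Keywords:** Online Optimization · Functional Constraint · Mirror Descent · Relative Lipschitz Continuity · Relative Strong Convexity · Regularization.

## Introduction

In online optimization the terms of the objective arrive one at a time, and each of them supplies a single subgradient. We consider the problem

$$
\min_{x\in Q}\ \sum_{i=1}^T f_i(x)\quad\text{s.t.}\quad g(x)\le0, \tag{1}
$$

where $Q\subset\mathbb R^n$ is closed and convex, and we let $x^*$ be a solution. Switching methods, which go back to Polyak [7], test the constraint at the current point. If it holds up to $\varepsilon$, they use the next $f_i$ and the step is called *productive*. Otherwise they use $g$ and the step is *non-productive*. If $t_1<\dots<t_T$ are the productive steps, then

$$
\mathrm{Regret}_T:=\sum_{i=1}^T\big(f_i(x_{t_i})-f_i(x^*)\big). \tag{2}
$$

The aim is to bound both the regret and the number $T_J$ of non-productive steps. Titov et al. did this for Lipschitz-continuous functions in [9] and for relatively Lipschitz-continuous functions in [10].

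Let $h$ be convex and continuously differentiable on $Q$, with Bregman divergence

$$
V(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge0 .
$$

We write $\nabla f(x)$ for the subgradient supplied at $x$. The following notions originate in [5, 6], and we use them in the form given in [8].

**Definition 1.** A convex function $f$ is *$M$-relatively Lipschitz-continuous*, where $M>0$, if $\langle\nabla f(x),x-y\rangle\le M\sqrt{2V(y,x)}$ for all $x,y\in Q$.

**Definition 2.** A function $f$ is *$\mu$-relatively strongly convex* if $\langle\nabla f(x),y-x\rangle+\mu V(y,x)\le f(y)-f(x)$ for all $x,y\in Q$.

Under both conditions, the main theorem of Savchuk et al. [8, Theorem 1] states that a run with non-negative regret satisfies

$$
T_J\le CT,\qquad \mathrm{Regret}_T\le\frac{M^2}{\mu}\Big(1+\ln\big((C+1)T\big)\Big)\qquad\text{for some }C\in(2,3). \tag{3}
$$

Their proof, the only one we know of, has five stages. It estimates the two kinds of steps separately and adds the estimates, which leaves the unknown $T_J$ inside a logarithm. It then derives $r\le1+\ln(1+r)$ for $r=T_J/T$, locates the root $r\approx2.146$ numerically, and substitutes back to bound the regret.

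The closest result without a functional constraint is that of Zhou, Portella, Schmidt and Harvey [11, Theorem 5.3]. With the step size $1/(\mu t)$ of Hazan, Agarwal and Kale [4], they bound the regret by $\frac{M^2}{2\mu}(1+\ln T)$ when $h$ is a strictly convex mirror map. Applied to a switching run, this bound again has $T_J$ inside the logarithm. The recent analysis in [1] concerns a single objective with no functional constraint.

Our estimate for one step is standard. It combines the three-point property of Chen and Teboulle [3] with Lu's inequality [5, Proposition 3.1], and we prove it in full. The simplification lies in what follows: the errors of the steps decrease, so their mean over the whole run is at most their mean over the first $T$ steps, which is at most $\varepsilon/2$. The steps can therefore be counted as for a constant step size, where every error equals $\varepsilon/2$ (compare [9, inequality (8)]).

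Sect. 1 contains the complete proof of the main theorem. Sect. 2, which is not needed for it, treats regularization. The contributions are these:

- We prove (3) through one linear inequality, with no transcendental inequality to solve and no substitution back. The constants improve, and the regret bound needs no assumption on the sign of the regret.
- We obtain Theorems 2–5 of [8] from the same estimate for one step, avoiding an unjustified inequality in the original proofs of Theorems 3 and 5.

## 1. Switching Mirror Descent for Relatively Strongly Convex Online Problems with a Functional Constraint

The method is Algorithm 1 of [8]. We write its update as a mirror step and measure regret against the feasible point $x^*$, as the proof in [8] does (see Remark 2). As there, the steps are assumed to be well defined. Any minimizer may be chosen.

> **Algorithm 1.** Switching Mirror Descent.
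>
> **Require:** $\varepsilon>0$, $\mu>0$, $T$, $x_1\in Q$.
>
> For $t=1,2,\dots$, until $T$ productive steps have been made:
>
> 1. If $g(x_t)\le\varepsilon$, let $\varphi_t$ be the next unused $f_i$ (productive step). Otherwise let $\varphi_t=g$ (non-productive step).
> 2. Let $x_{t+1}$ minimize $F_t(x):=\langle\nabla\varphi_t(x_t),x-x_t\rangle+\mu t\,V(x,x_t)$ over $Q$.

**Theorem 1.** *Let $f_1,\dots,f_T$ and $g$ be $\mu$-relatively strongly convex. Let the $f_i$ be $M_f$-relatively Lipschitz-continuous and let $g$ be $M_g$-relatively Lipschitz-continuous. Put*

$$
M=\max\{M_f,M_g\},\qquad \varepsilon=\frac{M^2}{\mu}\,\frac{1+\ln T}{T}.
$$

*If Algorithm 1 makes $T$ productive and $T_J$ non-productive steps, then $g(x_t)\le\varepsilon$ at every productive step and*

$$
\mathrm{Regret}_T\le\frac{\varepsilon}{2}\,(T-T_J). \tag{4}
$$

*In particular, $\mathrm{Regret}_T\le\frac{M^2}{2\mu}(1+\ln T)$. If $\mathrm{Regret}_T\ge0$, then $T_J\le T$, so (3) holds for every $C\in(2,3)$.*

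*Proof.* The bound on $g(x_t)$ is the definition of a productive step, so only (4) needs proof.

1. Put $D_t=\mu t\,V(x^*,x_{t+1})$, so that $D_0=0$ and $D_t\ge0$. At every step,

$$
D_t-\frac{M^2}{2\mu t}\ \le\ D_t+F_t(x_{t+1})\ \le\ F_t(x^*)\ \le\ D_{t-1}+\varphi_t(x^*)-\varphi_t(x_t). \tag{5}
$$

The first inequality is Definition 1 together with $M\sqrt{2V}\le\frac{M^2}{2\mu t}+\mu tV$. For the second, $F_t-\mu t\,h$ is affine, so

$$
F_t(x^*)-F_t(x_{t+1})-D_t=\langle\nabla F_t(x_{t+1}),x^*-x_{t+1}\rangle,
$$

which is non-negative because $x_{t+1}$ minimizes $F_t$ on $Q$. The third inequality is Definition 2.

2. Average (5) over the $N=T+T_J$ steps. The terms $D_t$ telescope. Since $1/t$ decreases and $N\ge T$,

$$
\frac1N\sum_{t=1}^N\big(\varphi_t(x_t)-\varphi_t(x^*)\big)\ \le\ \frac1N\sum_{t=1}^N\frac{M^2}{2\mu t}\ \le\ \frac1T\sum_{t=1}^T\frac{M^2}{2\mu t}\ \le\ \frac{\varepsilon}{2}. \tag{6}
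$$

In the first sum the productive terms add up to $\mathrm{Regret}_T$. Every other term exceeds $\varepsilon$, because there $g(x_t)>\varepsilon$ and $g(x^*)\le0$. Hence $\mathrm{Regret}_T+\varepsilon T_J\le\frac\varepsilon2(T+T_J)$, which is (4). ∎

**Remark 1.** The algorithm always stops. Indeed, (6) holds after any $N\ge T$ steps, whether or not the run is complete. In particular, one of the first $T$ steps is productive. Moreover, any $f$ satisfying Definitions 1 and 2 with $\mu>0$ obeys

$$
f(x)-f(y)\le M\sqrt{2V(y,x)}-\mu V(y,x)\le\frac{M^2}{2\mu},\qquad x,y\in Q. \tag{7}
$$

So each productive term in (6) is at least $-\frac{M^2}{2\mu}$, and there are at most $T$ of them. Thus $\varepsilon(N-T)-\frac{TM^2}{2\mu}\le\frac{\varepsilon N}{2}$. This gives $N\le2T+\frac{T^2}{1+\ln T}$, whatever the sign of the regret.

**Remark 2.** In [8] the update is printed as $Pr_Q\{x_t-\eta_t\nabla\varphi_t(x_t)\}$ with $\eta_t=1/(\mu t)$, and the value $\sum_i f_i(x^*)$ is printed as $\min_{x\in Q}\sum_i f_i(x)$. Both must be read as above for (3) to be true.

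- *The update cannot be Euclidean for general $h$.* Take $Q=[-1,1]$, $h=cx^2/2$, $f_i=x^2/2$, $g=x^2/2-1$ and $x_1=1$, so that $M^2=\mu=1/c$. Euclidean steps give $x_{t+1}=(1-c/t)x_t$. As $c\to0$ the regret tends to $T/2$, which contradicts (3) for $T=10$.
- *The minimum must respect the constraint.* Take $Q=[0,1]$, $h=g=x^2/2$ and $f_i=(x-1)^2/2$, so that $M=\mu=1$. Productive points satisfy $x_t\le\sqrt{2\varepsilon}$, so the regret against the infeasible point $1$ is $(1/2-o(1))T$.

## 2. The Case of Variable Parameters and Regularization

Suppose now that the function $\varphi_t$ used at step $t$ is $M_t$-relatively Lipschitz-continuous and $\mu_t$-relatively strongly convex, with $\mu_t\ge0$. Following Bartlett, Hazan and Rakhlin [2], the authors of [8] add a regularizer $\lambda_td$ with $\lambda_t\ge0$. Here $d\ge0$ is $M_d$-relatively Lipschitz-continuous and $1$-relatively strongly convex. Write $a_{1:t}=a_1+\dots+a_t$ and

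$$
A^2=\sup_{x\in Q}d(x),\qquad B=A^2+2M_d^2,\qquad S_t=\mu_{1:t}+\lambda_{1:t}.
$$

We set $S_0=0$ and assume $S_1>0$.

> **Algorithm 2.** Switching Mirror Descent with Regularization.
>
> Run Algorithm 1 with any $\varepsilon>0$ and with
> $$F_t(x):=\langle\nabla\varphi_t(x_t)+\lambda_t\nabla d(x_t),x-x_t\rangle+S_tV(x,x_t).$$

**Theorem 2.** *If Algorithm 2 stops after $N=T+T_J$ steps, then*

$$
\mathrm{Regret}_T+\varepsilon T_J\le\min\Big\{A^2,\frac{M_d^2}{2}\Big\}\lambda_{1:N}+\sum_{t=1}^N\frac{(M_t+\lambda_tM_d)^2}{2S_t}. \tag{8}
$$

*Suppose in addition that, as in [8], each $\lambda_t$ is the positive root of $B\lambda_t(\mu_{1:t}+\lambda_{1:t-1}+\lambda_t)=2M_t^2$. Then*

$$
\mathrm{Regret}_T+\varepsilon T_J\le2\inf_{\lambda_1^*,\dots,\lambda_N^*\ge0}\Big(B\lambda^*_{1:N}+\sum_{t=1}^N\frac{M_t^2}{\mu_{1:t}+\lambda^*_{1:t}}\Big), \tag{9}
$$

*where a fraction with zero denominator is read as $+\infty$.*

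*Proof.* See Appendix A. ∎

Taking $M_t\equiv M$ gives both estimates of [8, Theorem 5], and taking also $\lambda_t\equiv0$ in (8) gives [8, Theorem 4]. Theorems 2 and 3 of [8] correspond to the case with no constraint, where every step is productive. Their update, a dual step followed by a Bregman projection, minimizes $F_t/S_t$ plus a constant, so it agrees with ours.

**Corollary 1.** *If $\lambda_t\equiv0$, $\mu_t\ge\mu>0$, $M_t\le M$ and $\varepsilon$ is as in Theorem 1, then Algorithm 2 satisfies (4).*

*Proof.* The right-hand side of (8) is at most $\sum_{t=1}^N\frac{M^2}{2\mu t}$, which is at most $\varepsilon N/2$ as in (6). ∎

## Conclusions

The main theorem of [8] comes down to a balance: a step costs at most $\varepsilon/2$ on average, and each non-productive step returns more than $\varepsilon$. This bounds the regret and the number of non-productive steps at once. The argument depends on the factor $1/2$ in (5), which is present in [5, 11] but dropped in [8]. Without it, $T_J$ would cancel from the averaged inequality.

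## Appendix A. The proof of Theorem 2

The proofs in [8, Appendices B and C] apply a balancing lemma from [2] and then replace the numerator $4M_t^2$ by $2(M_t+\lambda_t^*M_d)^2$. The latter is not an upper bound when $\lambda_t^*$ is small. We keep the idea, due to [2], of comparing the partial sums of $\lambda$ and $\lambda^*$, but carry out the comparison directly.

*Proof.*

1. The function $\psi_t=\varphi_t+\lambda_td$, with subgradient $\nabla\varphi_t+\lambda_t\nabla d$, satisfies Definition 1 with constant $M_t+\lambda_tM_d$ and Definition 2 with constant $S_t-S_{t-1}$. Put $D_t=S_tV(x^*,x_{t+1})$. For the same three reasons as in (5),

$$
D_t-\frac{(M_t+\lambda_tM_d)^2}{2S_t}\le D_t+F_t(x_{t+1})\le F_t(x^*)\le D_{t-1}+\psi_t(x^*)-\psi_t(x_t).
$$

Summing over $t$ gives

$$
\mathrm{Regret}_T+\varepsilon T_J\le\sum_{t=1}^N c_t,\qquad c_t:=\lambda_t\big(d(x^*)-d(x_t)\big)+\frac{(M_t+\lambda_tM_d)^2}{2S_t}.
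$$

The difference $d(x^*)-d(x_t)$ is at most $A^2$, and by (7) it is also at most $M_d^2/2$. This proves (8).

2. Now let $B\lambda_tS_t=2M_t^2$, and put $r_t=\lambda_t/S_t\in[0,1]$. Since $M_d^2\le B/2$,

$$
c_t\le\frac{\lambda_tM_d^2}{2}+\frac{M_t^2+\lambda_t^2M_d^2}{S_t}\le B\lambda_t\Big(\frac34+\frac{r_t}{2}\Big)\le B\lambda_t\Big(1+\frac{r_t}{4}\Big).
$$

Fix $\lambda_1^*,\dots,\lambda_N^*\ge0$ such that every $S_t^*:=\mu_{1:t}+\lambda^*_{1:t}$ is positive, and put $L=\lambda^*_{1:N}$. The indices with $\lambda_{1:t}\le\frac43L$ form an initial segment, so their $c_t$ add up to at most $\frac54B\cdot\frac43L\le2BL$.

For every other index, $S_t-S_t^*\ge\lambda_{1:t}-L\ge\frac14\lambda_{1:t}\ge\frac14\lambda_t$. Hence $S_t^*\le S_t(1-r_t/4)$, and

$$
c_tS_t^*\le B\lambda_tS_t\Big(1-\frac{r_t^2}{16}\Big)\le2M_t^2 .
$$

Therefore $\sum_{t=1}^Nc_t\le2BL+2\sum_{t=1}^NM_t^2/S_t^*$, which proves (9). ∎
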